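# Uniqueness of Semi-Unitary Polyadic Decompositions When the Number of Terms Is Not Prescribed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polyadic decompositions of complex $I_1\times\cdots\times I_N$ tensors, $N\ge3$, $I_n\ge2$, in which the last factor matrix has orthonormal columns. Put $P=\prod_{n<N}I_n$ and $S=\sum_{n<N}(I_n-1)$. First, suppose that the other factor matrices are generic and that $2^{N-2}(P-R)>S$. We prove that an $R$-term decomposition is then, up to splitting of terms, the only constrained decomposition of any length. For $N=3$ the condition reads $R\le I_1I_2-\lfloor(I_1+I_2)/2\rfloor$. This weakens the hypothesis and strengthens the conclusion of the generic uniqueness theorem of Sørensen, De Lathauwer, Comon, Icart and Deneire. Second, we prove converses for $I_N>P^2$. The bound on $R$ is optimal if $2^{N-2}>S$, and also if $N=3$, $I_1=2$ and $I_2$ is odd. It is within five of optimal if $N=3$ and $I_1,I_2\ge5$.

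**Key words.** higher-order tensor, polyadic decomposition, orthogonality, generic uniqueness, separable state.

## 1. Introduction

A Polyadic Decomposition (PD) writes $\mathcal X\in\mathbb C^{I_1\times\cdots\times I_N}$ as a sum of nonzero rank-1 terms,

$$\mathcal X=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)}.\tag{1.1}$$

It is a Canonical PD (CPD) if $R$ is minimal. Its factor matrices are $A^{(n)}=[a_1^{(n)},\dots,a_R^{(n)}]$. Throughout, $N\ge3$ and $I_n\ge2$. We call (1.1) *semi-unitary* if $A^{(N)}$ has orthonormal columns. This models $R$ uncorrelated sources observed in $I_N$ samples.

Sørensen et al. [13] gave conditions under which a semi-unitary CPD is unique. They compare decompositions with the same number of terms. If the number of sources is unknown, longer decompositions have to be excluded as well. One trivial ambiguity must first be removed. Two terms whose vectors $z_r=a_r^{(1)}\otimes\cdots\otimes a_r^{(N-1)}$ are proportional can be merged without losing orthogonality, so we call a PD *reduced* if no two $z_r$ are proportional. A semi-unitary PD is *strongly unique* if it is reduced and every reduced semi-unitary PD of $\mathcal X$, of any length, has the same rank-1 terms.

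Define

$$P=\prod_{n<N}I_n,\qquad S=\sum_{n<N}(I_n-1),\qquad R_0=P-1-\left\lfloor S/2^{N-2}\right\rfloor .$$

The first contribution of this paper is that strong uniqueness holds generically for all $R\le R_0$. The second is a converse for $I_N>P^2$: in two infinite families of formats $R_0$ cannot be increased, and for $N=3$, $I_1,I_2\ge5$ it cannot be increased by more than five.

The same question arises in quantum information as uniqueness of the decomposition of a separable state. Alfsen and Shultz [1] treat $N=3$ and $R\le\max(I_1,I_2)$. The range $R\le S$ and some further small cases are covered in [7, 8] and the references there. The best general bound that we know of is $R\le P-1-S$. It follows from the trisecant lemma [4], and for $N=3$ it is the bound $(I_1-1)(I_2-1)$ for a CPD with a full column rank factor [5]. Our result divides the loss $S$ by $2^{N-2}$.

If only decompositions with $R$ terms are compared, the identifiability results of [3, 12] can be applied to the Gram matrix defined below. They give generic uniqueness for $R+1\le P^2/(2S+1)-(2S+1)$, which exceeds $R_0$ in large formats. They do not exclude longer decompositions, and section 3 shows that these do occur.

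Section 2 proves the uniqueness condition. Section 3 constructs open sets on which strong uniqueness fails. Section 4 combines the bounds, and section 5 concludes.

**Notation.** A bar denotes conjugation and $\odot$ the Khatri-Rao product. A property is *generic* if it holds outside a set of Lebesgue measure zero. A *product vector* is a nonzero vector $z=a^{(1)}\otimes\cdots\otimes a^{(N-1)}$. For $\sigma\in\{+,-\}^{N-1}$, the vector $z^\sigma$ is obtained by conjugating the $a^{(n)}$ with $\sigma_n=-$.

With $Z=[z_1,\dots,z_R]$, the matrix representation of (1.1) is $X=ZA^{(N)T}$. For a semi-unitary PD the Gram matrix is

$$G=XX^H=\sum_r z_rz_r^H .$$

A *Hermitian test* is a function $W(a^{(1)},\dots,a^{(N-1)})=z^HHz$ with $H$ Hermitian. By polarization, $W$ determines $H$. The tuples $(a_r^{(1)},\dots,a_r^{(N-1)})$ are called the *columns*.

## 2. Strong Uniqueness of a PD with a Semi-unitary Matrix Factor

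### 2.1. Deterministic Conditions

The deterministic condition of [13, Theorem 2.3] views $G$ as a fourth-order tensor and tests the rank of a matrix built from $2\times2$ minors. We use the positivity of $G$ instead, through the range criterion of Horodecki [9]. The next proposition is that criterion in the present notation.

**Proposition 2.1.** *Let (1.1) be semi-unitary and let $Z$ have full column rank. Suppose that every product vector $z$ with*

$$z^\sigma\in\operatorname{span}(z_1^\sigma,\dots,z_R^\sigma)\quad\text{for all }\sigma\tag{2.1}$$

*is proportional to some $z_r$. Then $\mathcal X$ has rank $R$ and (1.1) is strongly unique.*

*Proof.* The matrix $X$ has rank $R$, and hence so has $\mathcal X$. The matrix $\sum_rz_r^\sigma z_r^{\sigma H}$ is a partial transpose of $G$, so it depends only on $\mathcal X$. Its column space is the span in (2.1). Therefore the product vectors of any other reduced semi-unitary PD satisfy (2.1), and they are proportional to distinct $z_r$. All $z_r$ occur because $X$ has rank $R$. Since $Z$ has full column rank, the rank-1 terms coincide. □

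### 2.2. Generic Conditions

The generic theorem of Sørensen et al. is the following.

**Theorem 2.2** ([13, Theorem 2.9]). *Let $N=3$ and $I_1\le I_2$. A semi-unitary CPD is generically unique if*

$$R\le I_1^2\quad\text{and}\quad 2R(R-1)\le I_2^2(I_2-1)^2.\tag{2.2}$$

Condition (2.1) amounts to $2^{N-2}(P-R)$ complex equations in $S$ complex unknowns. This count appears in [10] for two subsystems and in [11] for the format $2\times2\times I_3$. It does not by itself give uniqueness, because the equations are not generic: they have $R$ prescribed common solutions. We handle this with the uniform position method of Harris [2, Chapter III], applied to all $\sigma$ at once. We need the following theorem of Esterov.

**Theorem 2.3** ([6, Theorem 1.5]). *Consider finite sets $\Delta_1,\dots,\Delta_m\subset\mathbb Z^m$. Suppose that they cannot be translated into a common proper sublattice, and that no $k$ of them, $0<k<m$, can be translated into a common sublattice of rank $k$. Then the monodromy group of the general polynomial system with these supports is the full symmetric group on its solutions in $(\mathbb C\setminus0)^m$.*

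We now treat vectors and their conjugates as independent variables. Let

$$Y=\prod_{n<N}\left(\mathbb P^{I_n-1}\times\mathbb P^{I_n-1}\right),\qquad \dim Y=2S .$$

For $y=(y_n^+,y_n^-)_{n<N}\in Y$ put $y^\sigma=\bigotimes_ny_n^{\sigma_n}$. Fix integers with

$$c_\sigma=c_{-\sigma},\qquad 0\le c_\sigma\le S-2,\qquad\sum_\sigma c_\sigma=2S.\tag{2.3}$$

A *system* consists of $c_\sigma$ homogeneous linear equations in $y^\sigma$ for each $\sigma$. These are its equations of *type* $\sigma$. By (2.3), each factor of $Y$ occurs in exactly $S$ equations. By Bertini's theorem, the zero scheme of a general system is finite and reduced, and it avoids the coordinate hyperplanes.

**Lemma 2.4.** *For a general system and every $\sigma$, the vectors $y^\sigma$, where $y$ runs over the zeros, span a space of dimension $P-c_\sigma$.*

*Proof.* We must show that a linear form in $y^\sigma$ that vanishes at all zeros is a combination of the equations of type $\sigma$. Twist the Koszul resolution of the ideal sheaf of the zeros by the line bundle whose sections are the linear forms in $y^\sigma$. Call the resulting terms $\mathcal F_1,\dots,\mathcal F_{2S}$. The image of $H^0(\mathcal F_1)$ is the span of the equations of type $\sigma$. It therefore suffices to prove that $H^{s-1}(\mathcal F_s)=0$ for $s\ge2$.

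The bundle $\mathcal F_s$ is a sum of line bundles, one for each set of $s$ equations. Fix such a set, and let $s_n$ of its members involve $y_n^{\sigma_n}$. On the two factors of mode $n$ the line bundle has degrees $1-s_n$ and $s_n-s$. By the Künneth formula, it can have cohomology only in degree $h$, the total dimension of the factors on which its degree is negative. The two degrees sum to $1-s<0$, so $h\ge S$.

Suppose that $h=s-1$. Then $s>S\ge s_n$, so the second degree is negative in every mode. Also $s_n\ge s-S$. If $s\ge S+2$, the first degree is negative in every mode too, and $h=2S>s-1$. Hence $s=S+1$ and $h=S$, which forces $s_n=1$ for all $n$. The set thus contains all $S$ equations involving $y_n^{-\sigma_n}$, for every $n$. So it contains every equation not of type $\sigma$, and $s\ge2S-c_\sigma\ge S+2$. This is a contradiction. □

**Proposition 2.5.** *There is a nonempty Zariski open set $\mathcal U$ of systems with the following property. For every $\sigma$ there are at least $P-c_\sigma$ zeros, and any $P-c_\sigma$ distinct zeros give linearly independent vectors $y^\sigma$.*

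*Proof.* In affine coordinates, the support of each equation is the vertex set of a product of standard simplices. It generates a coordinate lattice of rank $S$, and the supports together generate $\mathbb Z^{2S}$.

Any $k$ supports, $0<k<2S$, generate a lattice of rank greater than $k$. This is clear for $k<S$. For $k=S$ it holds because two different types occur. For $k>S$ it holds because every factor of $Y$ occurs. Thus Theorem 2.3 applies.

Consequently the ordered $(P-c_\sigma)$-tuples of distinct zeros form an irreducible finite cover of a Zariski open set of systems. Linear dependence of the $y^\sigma$ defines a closed subset of this cover, which is proper by Lemma 2.4. Its image is therefore not dense. Remove the closure of this image for each $\sigma$. □

**Theorem 2.6.** *Let*

$$2^{N-2}(P-R)>S,\tag{2.4}$$

*that is, $R\le R_0$. For generic $A^{(1)},\dots,A^{(N-1)}$, every $I_N\ge R$ and every $A^{(N)}$ with orthonormal columns, (1.1) is a CPD and is strongly unique.*

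*Proof.* Generically $Z$ has full column rank. We verify the other hypothesis of Proposition 2.1.

Suppose first that $N\ge4$ or $S\ge4$. Then $\lceil S/2^{N-2}\rceil\le S-2$, so (2.3) can be met with each $c_\sigma$ equal to the floor or the ceiling of $S/2^{N-2}$. By (2.4), $R\le P-c_\sigma$ for all $\sigma$, and $R+1\le P-c_\tau$ for some $\tau$.

Let $Y_R\subset Y^R$ be the open set of tuples $(y_1,\dots,y_R)$ for which $y_1^\sigma,\dots,y_R^\sigma$ are independent for every $\sigma$. The systems vanishing on such a tuple form a vector bundle over $Y_R$. The part of this bundle where the system lies in $\mathcal U$ is open, and it is nonempty by Proposition 2.5. Its image is a nonempty Zariski open subset of $Y^R$.

Take a tuple in that image and a system in $\mathcal U$ vanishing on it. Let $y\in Y$ satisfy $y^\sigma\in\operatorname{span}(y_1^\sigma,\dots,y_R^\sigma)$ for all $\sigma$. Then $y$ is a zero of the system. If $y$ differed from all $y_r$, the vectors $y^\tau,y_1^\tau,\dots,y_R^\tau$ would be independent, which they are not. So $y$ is one of the $y_r$.

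A nonzero polynomial remains a nonzero function when the variables marked $-$ are replaced by the conjugates of those marked $+$. Hence generic factor matrices give a tuple in the open set above, and Proposition 2.1 applies.

Up to exchanging modes, the remaining cases have $N=3$ and $I_1=2$, with $I_2=2$, $R\le2$ or $I_2=3$, $R\le4$. Write $A=A^{(1)}$ and $B=A^{(2)}$. Condition (2.1) gives

$$ab^T=A\operatorname{diag}(\lambda)B^T,\qquad \bar ab^T=\bar A\operatorname{diag}(\mu)B^T .$$

If $\lambda$ or $\mu$ has exactly one nonzero entry, we are done. If it has between $2$ and $I_2$ nonzero entries, the corresponding right-hand side has rank two for generic $A,B$, which is impossible.

So $R=4$, $I_2=3$, and all entries are nonzero. Choose a $3\times2$ matrix $C$ of rank two with $b^TC=0$. Both $A\operatorname{diag}(\lambda)$ and $\bar A\operatorname{diag}(\mu)$ annihilate the rank-two matrix $B^TC$, so they have the same row space. A projective transformation therefore maps the four columns of $A$ to their conjugates. Their cross-ratio is then real, which generically it is not. □

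For $N=3$, condition (2.4) becomes

$$R\le I_1I_2-\lfloor(I_1+I_2)/2\rfloor.\tag{2.5}$$

Condition (2.2) implies (2.5). Indeed, for $I_1<I_2$ the right-hand side of (2.5) is at least $I_1^2$, and for $I_1=I_2$ the second inequality in (2.2) gives $R\le I_1(I_1-1)$.

Orthonormality cannot be relaxed to full column rank, as is asserted for (2.2) in [13, Corollary 2.10]. For example, the span of four generic rank-1 matrices of size $2\times3$ contains a whole curve of rank-1 matrices.

## 3. Open Sets on Which Strong Uniqueness Fails

### 3.1. A Convexity Criterion

Let $\mathcal C$ be the convex cone generated by the matrices $zz^H$ with $z$ a product vector. We call $(A^{(1)},\dots,A^{(N-1)})$ *ambiguous* if there are infinitely many pairwise non-proportional product vectors $z$ such that $G-tzz^H\in\mathcal C$ for some $t>0$. Appending columns preserves this property.

**Lemma 3.1.**

*(a) If the factor matrices are ambiguous and $I_N>P^2$, then the semi-unitary PD (1.1) is not strongly unique.*

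*(b) Let $\Gamma$ be a set of product vectors, infinitely many of which are pairwise non-proportional. Suppose that every Hermitian test that is nonnegative on $\Gamma$ and zero at the columns vanishes on $\Gamma$. Then the factor matrices are ambiguous.*

*Proof.* (a) Choose $z$ as in the definition, proportional to no $z_r$. By Carathéodory's theorem, $G=\tilde Z\tilde Z^H$, where $\tilde Z$ consists of at most $P^2+1$ pairwise non-proportional product vectors, including a multiple of $z$. The $P\times I_N$ matrices $X$ and $[\tilde Z,0]$ have the same Gram matrix. Hence $X=[\tilde Z,0]U$ with $U$ unitary, which gives a different reduced semi-unitary PD.

(b) Consider the convex cone generated by the $zz^H$ with $z\in\Gamma\cup\{z_1,\dots,z_R\}$. By hypothesis, a linear functional that is nonnegative on this cone and zero at $G$ vanishes on the cone. So $G$ lies in its relative interior. For each $z\in\Gamma$ and small $t>0$, the matrix $G-tzz^H$ therefore lies in the cone. □

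**Lemma 3.2.** *If a Hermitian test is nonnegative on a product of subspaces and vanishes on a product of bases of these subspaces, then it vanishes on the whole product.*

*Proof.* A positive semidefinite Hermitian form that vanishes on a basis is zero. Apply this to one mode at a time. □

The next statement follows from the known fact that the identity is an interior point of $\mathcal C$ [14]. We include the short argument.

**Proposition 3.3.** *For $R\ge P$ there is a nonempty open set of ambiguous factor matrices.*

*Proof.* It suffices to take $R=P$. By Lemma 3.2, every nonzero functional that is nonnegative on $\mathcal C$ is positive at the identity. So the identity is interior to $\mathcal C$. The same holds for $G$ whenever $z_1,\dots,z_P$ are close to the standard basis. □

### 3.2. Third-Order Tensors with $I_1,I_2\ge5$

Let $N=3$, $(A,B)=(A^{(1)},A^{(2)})$ and $d=P-R\ge1$. Call $(A,B)$ *admissible* if $A\odot B$ and $\bar A\odot B$ have full column rank. The bilinear forms in $(a,b)$ that vanish at the columns then have a basis $K_1,\dots,K_d$. The bilinear forms in $(\bar a,b)$ that vanish there have a basis $L_1,\dots,L_d$. We use three further terms.

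- A *regular zero* is a common zero $(a,b)$ of these $2d$ forms, with $a\ne0$ and $b\ne0$, at which their real differential has rank $4d$.
- A Hermitian test is *trivial* if it equals $\operatorname{Re}\sum_e(K_e\overline{F_e}+L_e\overline{F'_e})$, with $F_e$ bilinear in $(a,b)$ and $F'_e$ bilinear in $(\bar a,b)$.
- An admissible pair is *rigid* if it has a regular zero, and every Hermitian test that is nonnegative at the regular zeros and zero at the columns is trivial.

**Lemma 3.4.** *Let admissible pairs $(A_\nu,B_\nu)$ converge to $(A,B)$. Let $T$ be a nonempty set of points $(a,b)$ and $\mathcal V$ a set of Hermitian tests such that*

1. *each point of $T$ is a limit, as $\nu\to\infty$, of regular zeros of $(A_\nu,B_\nu)$;*
2. *each element of $\mathcal V$ is a limit, as $\nu\to\infty$, of trivial tests of $(A_\nu,B_\nu)$;*
3. *each Hermitian test that is nonnegative on $T$ and zero at the columns of $(A,B)$ lies in $\mathcal V$.*

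*Then $(A_\nu,B_\nu)$ is rigid for large $\nu$. Moreover, the rigid pairs form an open set, and they are ambiguous if $2d<I_1+I_2-2$.*

*Proof.* Suppose that rigidity fails along a subsequence, with nontrivial tests $W_\nu$ as witnesses. Trivial tests vanish at the regular zeros and at the columns. We may therefore take $W_\nu$ of norm one and orthogonal to the trivial tests. A limit point $W$ lies in $\mathcal V$ by conditions 1 and 3, and it is orthogonal to $\mathcal V$ by condition 2. This contradicts $\|W\|=1$.

Next, let any sequence converge to a rigid pair. Its members are eventually admissible, and their bases $K_e,L_e$ can be chosen convergent. Take for $T$ and $\mathcal V$ the regular zeros and the trivial tests of the limit. Condition 1 holds by the implicit function theorem, and the other two are immediate. Hence rigidity is an open property.

Finally, the regular zeros form a manifold of real dimension $2(I_1+I_2)-4d$. If this exceeds $4$, they give infinitely many non-proportional product vectors, and Lemma 3.1(b) applies. □

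**Theorem 3.5.** *Let $N=3$, $I_1,I_2\ge5$ and $2(P-R)\le I_1+I_2-11$. Then there is a nonempty open set of ambiguous pairs $(A,B)$.*

*Proof.* By Proposition 3.3 we may assume $d\ge1$. By Lemma 3.4 it suffices to find one rigid pair. We construct a family of pairs, indexed by $\varepsilon\to0^+$, that satisfies conditions 1–3.

*Step 1: the equations.* The hypothesis allows us to write $I_1=p+2\alpha$ and $I_2=q+2\beta$ with $\alpha,\beta\ge0$, $\alpha+\beta=d$ and $p,q\ge5$. Since $p+q\ge11$, we may assume $p\ge6$ after exchanging the modes. Put $E_1=\{1,\dots,\alpha\}$ and $E_2=\{\alpha+1,\dots,d\}$, and partition

$$a=\big(x,(u_e)_{e\in E_1}\big),\qquad b=\big(y,(v_e)_{e\in E_2}\big),\qquad x\in\mathbb C^p,\quad y\in\mathbb C^q,\quad u_e,v_e\in\mathbb C^2 .$$

We call $u_e$ ($e\in E_1$) or $v_e$ ($e\in E_2$) the *block* of $e$, and we denote its coordinate plane by $U_e$. Each block has a *partner*, namely $v_e=D_ey$ for $e\in E_1$ and $u_e=D_ex$ for $e\in E_2$. Here the $D_e$ are generic matrices with two rows. Define

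$$[u,v]=\det(u,v),\qquad \delta(v)=-i[\bar v,v]\in\mathbb R,\qquad f_e=(x_1+ex_2)y_1,$$

$$K_e=[u_e,v_e]-i\varepsilon f_e,\qquad L_e=[\bar u_e,v_e].\tag{3.1}$$

Suppose that $\delta$ is nonzero at every partner. Then $K_e=L_e=0$ is a nonsingular real-linear system for the block of $e$. Its solution is

$$u_e=\frac{\varepsilon f_e\bar v_e}{\delta(v_e)}\quad(e\in E_1),\qquad v_e=-\frac{\varepsilon f_e\bar u_e}{\delta(u_e)}\quad(e\in E_2).\tag{3.2}$$

At these zeros the differential of (3.1) has rank $4d$.

Call $E\subset\{1,\dots,d\}$ *small* if it has at most two elements in each of $E_1$ and $E_2$. Since $p\ge6$ and $q\ge5$, generic $D_e$ have the following properties for every small $E$.

- **(G1)** The entries of the $u_e$, $e\in E$, together with $x_1,x_2$, are independent linear forms in $a$. The entries of the $v_e$, $e\in E$, together with $y_1$, are independent linear forms in $b$.
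- **(G2)** There is a point $(x^E,y^E)$ with $x_1=y_1=1$ and $x_2=0$ at which the partners of all $e\in E$ vanish and $\delta$ is nonzero at all other partners.

Let $T$ consist of the points $(a,b)$ whose nonzero blocks are indexed by a small set and which satisfy, for every $e$,

$$u_e=0,\quad\text{or}\quad v_e=0,\quad\text{or}\quad (u_e,v_e)=(sw,tw)\ \text{ with }\ w\in\mathbb R^2,\ s,t\in\mathbb C,\ st\in\mathbb Rf_e.\tag{3.3}$$

If $u_e$ and $v_e$ are both nonzero, (3.3) forces $f_e\ne0$.

*Step 2: every point of $T$ is a limit of zeros (3.2).* The set of such limits is closed, so it suffices to treat a dense subset of $T$. Take a point of $T$ whose nonzero blocks are indexed by $E$. We perturb it within $T$ as follows.

Add a small nonzero real multiple of $(x^E,y^E)$ to $(x,y)$. This leaves the partners of $e\in E$ unchanged. It makes all $f_e$ nonzero, and it makes $\delta$ nonzero at the other partners. For $e\in E$ with nonzero partner, restore (3.3) by multiplying the block by the ratio of the new to the old value of $f_e$. For $e\in E$ with zero partner, perturb the block so that $\delta$ is nonzero at it.

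Now let $e\in E\cap E_1$, and drop the index $e$. We choose values $v(\varepsilon)\to v$ of the partner.

- If $v\ne0$, then (3.3) gives $u=\kappa f\bar v$ with $\kappa\ne0$ real. The function $\delta$ vanishes at $v$ and has nonzero gradient there. Choose $v(\varepsilon)\to v$ with $\delta(v(\varepsilon))=\varepsilon/\kappa$.
- If $v=0$, take $v(\varepsilon)=-\varepsilon f\bar u/\delta(u)$. Then $\delta(v(\varepsilon))=-\varepsilon^2|f|^2/\delta(u)$.

In both cases $\varepsilon f\,\overline{v(\varepsilon)}/\delta(v(\varepsilon))\to u$. For $e\in E\cap E_2$, exchange $u$ and $v$ and replace $f$ by $-f$.

By (G1), all these partner values are attained along a family $(x(\varepsilon),y(\varepsilon))\to(x,y)$. The blocks given by (3.2) tend to the required values for $e\in E$ and to zero for $e\notin E$.

*Step 3: the columns.* For $e\in E_1$ and $e'\in E_2$, the following products of subspaces lie in $T$:

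$$\mathbb C^p\times\mathbb C^q,\qquad U_e\times U_{e'},\qquad U_e\times\ker D_e,\qquad\ker D_{e'}\times U_{e'}.\tag{3.4}$$

The closure of $T$ also contains all points

$$(a,b)\in U_e\times\mathbb C^q\ \ (e\in E_1)\quad\text{or}\quad(a,b)\in\mathbb C^p\times U_e\ \ (e\in E_2),\qquad (u_e,v_e)=(sw,tw),\tag{3.5}$$

with $w\in\mathbb R^2$ and arbitrary $s,t\in\mathbb C$. To see this for $e\in E_1$, move $y$ slightly along $\ker D_e$ so that $y_1\ne0$. Then choose a small $x$ for which $f_e$ is a positive multiple of $st$. The case $e\in E_2$ is analogous.

As columns of $(A,B)$ take a product of bases in each set (3.4). For each $e$ add three points (3.5) with $s=t=1$ and pairwise independent $w$. The space $U_e\otimes\mathbb C^q$ then contains $2(q-2)+3=2q-1$ independent product vectors, and $\mathbb C^p\otimes U_{e'}$ contains $2p-1$. Independence persists when the first factors are conjugated. Thus $(A,B)$ is admissible and has $P-d$ columns.

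By Step 2 there are pairs $(A_\varepsilon,B_\varepsilon)\to(A,B)$ whose columns are zeros of (3.1). For small $\varepsilon$ they are admissible. The $K_e$ are linearly independent, as are the $L_e$, so they are the bases attached to these pairs. Step 2 now gives condition 1.

*Step 4: the space $\mathcal V$.* Let $\mathcal V$ be the real span of the tests

$$\operatorname{Re}\big([u_e,v_e]\overline F\big),\qquad \operatorname{Re}\big([\bar u_e,v_e]\overline{F'}\big),\qquad \operatorname{Im}\big(f_e\,\overline{h(u_e)h(v_e)}\big).\tag{3.6}$$

Here $F$ is bilinear in $(a,b)$, $F'$ is bilinear in $(\bar a,b)$, and $h$ is a linear form with real coefficients. Tests of the first two kinds are clearly limits of trivial tests. Expansion gives the identity

$$\operatorname{Re}\big([u,v]\,\overline{h(u)h(v)}\big)=\operatorname{Re}\big([\bar u,v]\,h(u)\overline{h(v)}\big).$$

Hence a test of the third kind equals

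$$\varepsilon^{-1}\operatorname{Re}\big(K_e\overline{h(u_e)h(v_e)}-L_e\,h(u_e)\overline{h(v_e)}\big),$$

which is trivial for every $\varepsilon>0$. This proves condition 2.

*Step 5: a test $W$ that is nonnegative on $T$ and zero at the columns vanishes on $T$.* By Lemma 3.2, $W$ vanishes on the sets (3.4).

Let $e\in E_1$ and let $w\in U_e$ be real. The Hermitian form $y\mapsto W(w,y)$ is positive semidefinite on $D_e^{-1}(\mathbb Cw)$ and vanishes on $\ker D_e$. On this subspace it therefore depends only on $D_ey$. So at the points (3.5) we have $W=|st|^2W(w,D_e^\dagger w)$, where $D_e^\dagger$ is a right inverse of $D_e$. The binary quartic $W(w,D_e^\dagger w)$ is nonnegative and has three distinct real projective zeros. Each zero is at least double, so the quartic is zero. Thus $W$ vanishes at the points (3.5), and likewise for $e\in E_2$.

Changing the sign of a block preserves $T$. For $(a,b)\in T$, the average of $W$ over all such sign changes is $\sum_{j,k}W(a_{[j]},b_{[k]})$, where $a_{[j]}$ and $b_{[k]}$ are the components of $a$ and $b$ in the partition of Step 1. By (3.3), each summand either has a zero argument or is a value of $W$ on (3.4) or (3.5). The average is therefore zero. All the averaged values are nonnegative, so $W(a,b)=0$.

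*Step 6: a test $W$ that vanishes on $T$ lies in $\mathcal V$.* For small $E$, let $W_E$ be obtained from $W$ by setting the blocks outside $E$ to zero. Each monomial of $W$ involves a small set of blocks. By inclusion-exclusion, $W$ is an integer combination of the $W_E$, so it suffices to treat one $W_E$.

Use (G1) to choose coordinates $((u_e)_{e\in E},a')$ and $((v_e)_{e\in E},b')$ for the variables of $W_E$, with $x_1,x_2$ among the entries of $a'$ and $y_1$ among those of $b'$. Then $W_E$ vanishes whenever (3.3) holds for all $e\in E$. This condition is invariant under real scaling of any single $u_e$ or $v_e$. We may therefore replace $W_E$ by one of its components $W'$ that is real homogeneous in each of these vectors.

Let $E'$ be the set of $e\in E$ for which $W'$ involves both $u_e$ and $v_e$. Then $|E'|\le2$. For $e\in E\setminus E'$, condition (3.3) can be met by setting the absent vector to zero. Hence $W'$ vanishes whenever (3.3) holds for all $e\in E'$.

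Let $\widehat W$ be the result of substituting $(u_e,v_e)=(s_ew_e,t_ew_e)$ in $W'$ for $e\in E'$, with $w_e$ real and $s_e,t_e$ complex. We claim that $\widehat W\equiv0$, possibly after subtracting tests of the third kind in (3.6) from $W'$. There are four cases.

- If $E'$ is empty, the claim is immediate.
- Suppose that $W'$ does not involve $a'$, as happens when $|E'|=2$. For $y_1\ne0$ we can choose $x_1,x_2$ so that $f_e=s_et_e$ for all $e\in E'$. Hence $\widehat W\equiv0$.
- If $|E'|=1$ and $W'$ does not involve $b'$, choose $y_1$ in the same way.
- Otherwise $E'=\{e\}$, and $W'$ has real degree one in each of $u_e,v_e,a',b'$.

In the last case, dropping the index, we have $\widehat W=\operatorname{Re}(st\,\varphi+s\bar t\,\psi)$. Here $\varphi$ is bilinear in $(\bar a',\bar b')$, $\psi$ is bilinear in $(\bar a',b')$, and both are quadratic in $w$. With $st=f\ne0$ fixed, the argument of $s\bar t$ is arbitrary. Hence $\psi=0$ and $f\varphi=-\bar f\bar\varphi$.

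Variables and their conjugates are algebraically independent, so $\varphi=i\theta(w)\bar f$ for a real quadratic form $\theta$. Thus $\widehat W=\theta(w)\operatorname{Im}(f\,\overline{st})$. Write $\theta$ as a real combination of squares $h^2$ and subtract the corresponding tests. This proves the claim.

Finally, sort $W'$ by the monomials in the other variables and by which of $u_e,\bar u_e,v_e,\bar v_e$, $e\in E'$, occur. Each coefficient is multilinear in the vectors that occur. Since $\widehat W\equiv0$, it vanishes when all arguments with index $e$ equal $w_e$, for every $e\in E'$. By polarization, its symmetrization within these groups of arguments is zero.

Exchanging an argument $u_e$ or $\bar u_e$ with an argument $v_e$ or $\bar v_e$ changes a multilinear form by a multiple of their bracket. Both sorts of argument occur, so these exchanges generate all permutations of the arguments with index $e$. Consequently $W'$ is a sum of multiples of $[u_e,v_e]$, $[\bar u_e,v_e]$ and their conjugates. Taking real parts gives $W'\in\mathcal V$.

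Steps 5 and 6 prove condition 3. Hence $(A_\varepsilon,B_\varepsilon)$ is rigid for small $\varepsilon$. □

### 3.3. Third-Order Tensors with $I_1=2$

**Theorem 3.6.** *Let $N=3$, $I_1=2$, $I_2$ odd and $2(P-R)\le I_2-1$. Then there is a nonempty open set of ambiguous pairs $(A,B)$.*

*Proof.* Since columns can be appended, it suffices to take $I_2=2d+1$ and $R=P-d=3d+2$. Write $b=(y,v_1,\dots,v_d)$ with $y\in\mathbb C$ and $v_e\in\mathbb C^2$. Use (3.1) with $\varepsilon=1$, $u_e=D_ea$ and $f_e=\xi_e(a)y$.

Choose the invertible matrices $D_e$ so that the zero sets $C_e$ of $\delta_e(a)=\delta(D_ea)$ are distinct great circles of the sphere $\mathbb P^1$, no three of them concurrent. Choose each linear form $\xi_e\ne0$ so that its zero lies on $C_e$ and on no other circle. Each circle then has $2d-1$ *marked points*: this zero and the $2(d-1)$ intersections with the other circles.

The equations (3.1) form a $2d\times(2d+1)$ linear system for $b$. By (3.2), its vector of signed maximal minors is a nonzero constant multiple of

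$$g(a,\bar a)=\Big(\prod_j\delta_j,\ \Big(-\xi_e\bar u_e\prod_{j\ne e}\delta_j\Big)_{e=1}^d\Big).$$

Regard $\bar a$ as an independent variable $a'$. Then $g$ has bidegree $(d,d)$ and finitely many zeros on $\mathbb P^1\times\mathbb P^1$. These include the marked points.

For each $e$ take three columns with $u_e=v_e$ real and all other entries of $b$ zero, lying over distinct unmarked points of $C_e$. Take two further columns $(a,g(a,\bar a))$ over distinct points off the circles. All $3d+2$ columns satisfy (3.1), and they form an admissible pair.

For a nearby pair, choose nearby bases $K_e,L_e$ and define $g$ as the vector of minors. Put $\Gamma=\{a\otimes g(a,\bar a)\}\setminus\{0\}$. For a Hermitian test $W$ put $Q(a,\bar a)=W(a,g(a,\bar a))$. This polynomial has bidegree $(2d+1,2d+1)$, and $Q(a,a')$ vanishes at the zeros of $g$. If $W$ vanishes at a column $(a_r,b_r)$, then $Q$ vanishes at $a_r$, because $g(a_r,\bar a_r)$ is a multiple of $b_r$.

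Suppose that the hypothesis of Lemma 3.1(b) fails for a sequence of pairs converging to ours. After normalization, the corresponding polynomials have a nonzero limit point $Q$. It is nonnegative on the sphere and vanishes at all $a_r$.

It also vanishes at the marked points, because isolated zeros of $g$ persist under perturbation of the system. Indeed, the locus where a $2d\times(2d+1)$ matrix loses rank has codimension at most two in the product of $\mathbb P^1\times\mathbb P^1$ with the space of coefficients. Its projection to that space is therefore open at an isolated point of a fibre.

On $C_e$, the function $Q$ is a nonnegative trigonometric polynomial of degree at most $2d+1$ with $2d+2$ distinct zeros. So $Q$ vanishes on $C_e$. Being nonnegative on the sphere, it is divisible by $\delta_e^2$. The quotient $Q/\prod_e\delta_e^2$ is a positive semidefinite Hermitian form on $\mathbb C^2$ that vanishes at the last two columns. Hence $Q=0$, a contradiction. □

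## 4. The Threshold for Third-Order and Nth-Order Tensors

Fix $I_1,\dots,I_N$ with $I_N>P^2$. Let $R_{\max}$ be the largest $R\le I_N$ for which the semi-unitary PD (1.1) is strongly unique for generic $A^{(1)},\dots,A^{(N-1)}$.

**Corollary 4.1.** *We have $R_0\le R_{\max}\le P-1$. Moreover:*

1. *If $2^{N-2}>S$, then $R_{\max}=R_0=P-1$.*
2. *If $N=3$, $I_1=2$ and $I_2$ is odd, then $R_{\max}=R_0=(3I_2-1)/2$.*
3. *If $N=3$ and $I_1,I_2\ge5$, then $R_{\max}\le I_1I_2-\lfloor(I_1+I_2-9)/2\rfloor\le R_0+5$.*

*Proof.* The lower bound is Theorem 2.6. The upper bounds follow from Lemma 3.1(a) together with Proposition 3.3, Theorem 3.6 and Theorem 3.5. □

The first case includes $I_1=\cdots=I_{N-1}=2$ for every $N\ge4$. Thus a generic mixture of $2^m-1$ pure product states of $m\ge3$ qubits has exactly one separable decomposition, and this number of states is optimal. The first case also includes all sufficiently large $N$ when $I_1,\dots,I_{N-1}$ are bounded. Table 4.1 compares the bounds for $N=3$.

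| $(I_1,I_2)$ | (2,9) | (3,3) | (4,4) | (4,6) | (6,6) | (10,10) | (5,20) |
|---|---|---|---|---|---|---|---|
| Theorem 2.2 (fixed length) | 4 | 4 | 9 | 16 | 21 | 64 | 25 |
| Trisecant bound (any length) | 8 | 4 | 9 | 15 | 25 | 81 | 76 |
| Theorem 2.6 (any length) | **13** | **6** | **12** | **19** | **30** | **90** | **88** |
| Upper bound on $R_{\max}$ | 13 | 8 | 15 | 23 | 35 | 95 | 92 |

**Table 4.1.** *Largest $R$ covered by each generic condition, and the upper bound from Corollary 4.1.*

## 5. Conclusion

A generic complex semi-unitary PD with $2^{N-2}(P-R)>S$ is unique among reduced semi-unitary decompositions of all lengths. For $I_N>P^2$ this condition is exact in two infinite families of formats, and it misses at most five values of $R$ for third-order tensors with $I_1,I_2\ge5$. Those values remain undecided. For the other formats the only upper bound proved here is $P-1$. We have not treated real decompositions or the cost of solving (2.1).
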